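\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{definition}[thm]{Definition}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TG}{\mathit{TG}}
\newcommand{\T}{\mathsf{time}}
\newcommand{\lags}{\mathsf{lags}}
\newcommand{\NH}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\com}{\mathsf{COM}}
\newcommand{\agg}{\mathsf{AGG}}
\newcommand{\rwl}{\mathsf{rwl}}
\newcommand{\glob}{\mathsf{glob}}
\newcommand{\loc}{\mathsf{loc}}
\newcommand{\ms}[1]{\{\mskip-5mu\{#1\}\mskip-5mu\}}
\newcommand{\MPTGNN}{\textsf{MP-TGNN}}

\title{Expressive Power of Temporal Message Passing\\ by Direct Simulation}
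\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal graph neural networks pass messages either globally, across time
points, or locally, within one time point. Wałęga and Rawson proved that the
two mechanisms are incomparable in general, but that the local one is strictly
more expressive when node colours do not change. Their proof goes through
Weisfeiler-Leman characterisations of both mechanisms. We give a direct proof.
Given a global model, we write down a local model of the same depth in which
each node holds its global embeddings for the present and for earlier times.
Correctness is one short induction, which needs no colour refinement,
injective encoding, or counting. The local model reproduces the global
embeddings exactly, so the conclusion is also stronger than a comparison of
distinguishing power.
\end{abstract}

\section{Introduction}

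\emph{Message-passing graph neural networks} \citep{gilmer} compute an
embedding of a node by repeatedly combining it with the embeddings of its
neighbours. In their temporal versions (\MPTGNN{}s) a node has one embedding
per time point, and it receives a message along every edge that has appeared
so far. This leaves a choice. A message received at time $t$ along an edge
from time $s$ may carry the sender's embedding at $s$ or at $t$.
\citet{wr} call the first mechanism \emph{global} and the second \emph{local}.

Their main comparison, Theorem~13 of their paper,\footnote{Numbers of their
results refer to the arXiv version.} concerns \emph{colour-persistent} temporal
graphs, in which each node keeps its colour over time. On such graphs, local
models distinguish all pairs of timestamped nodes that global models do, and
some more. Strictness is witnessed by a small example, so the work lies in the
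inclusion. They prove it in four stages:
\begin{enumerate}
\item global models are bounded by the Weisfeiler-Leman algorithm (1-WL) on an
auxiliary knowledge graph;
\item local models attain 1-WL on a second knowledge graph, by a theorem of
\citet{huang};
\item an induction shows that distinct 1-WL colours in the second graph stay
distinct when time is shifted forward;
\item another induction compares the two colourings, with two counting
arguments in its inductive step.
\end{enumerate}
Is this passage through 1-WL necessary? Can a local model simply carry out the
computation of a global one? We show that it can. The age of an edge tells the
receiver both which past embedding of the sender is needed and at which of its
own past times the edge was already present.

\paragraph{Contributions.}
\begin{itemize}
\item We turn any global model into a local model with the same number of
layers which, on colour-persistent graphs, computes the same embeddings
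(Theorem~\ref{thm:sim}). A two-line construction and one induction replace all
four stages above.
\item We deduce the theorem of Wałęga and Rawson at full strength
(Theorem~\ref{thm:main}). It holds layer by layer, for arbitrary aggregation
and combination functions and real time points, and for nodes taken at
different times or from different graphs. The proof uses only the definitions.
\item We recover their comparison of the two 1-WL colourings as a consequence
(Corollary~\ref{cor:wl}). The appendix contains this deduction and a proof of
the 1-WL characterisations. The main text does not depend on it.
\end{itemize}

\section{Background}

We use the setting of \citet{wr}.

\paragraph{Temporal graphs.}
A \emph{temporal graph} $\TG$ has a finite node set $V$ and a finite nonempty
set $\T(\TG)\subseteq\R$ of \emph{time points}. For each time point $t$, it has
a set $E_t$ of undirected edges on $V$ and a \emph{colour} (feature vector)
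$\x_v(t)$ for each $v\in V$. The pairs $(v,t)\in V\times\T(\TG)$ are its
\emph{timestamped nodes}. The graph is \emph{colour-persistent} if
$\x_v(t)=\x_v$ is independent of $t$ for each $v$. The \emph{temporal
neighbourhood} of $(v,t)$ is
\begin{equation}\label{eq:nh}
\NH(v,t)=\{(u,s)\mid s\in\T(\TG),\ s\le t,\ \{u,v\}\in E_s\}.
\end{equation}
We also write $\lags(\TG)=\{t-s\mid s,t\in\T(\TG),\ s\le t\}$. This set is
finite and contains $0$.

\paragraph{Temporal message passing.}
An \MPTGNN{} $\A$ with $L$ layers consists of a function $g$ encoding durations
in $[0,\infty)$ and, for $1\le\ell\le L$, vector-valued functions
$\agg^{(\ell)}$ on finite multisets and $\com^{(\ell)}$ on pairs of vectors.
These functions are arbitrary. The model computes $\h_v^{(0)}(t)=\x_v(t)$ and
\begin{equation}\label{eq:mp}
\h_v^{(\ell)}(t)=\com^{(\ell)}\Big(\h_v^{(\ell-1)}(t),\
\agg^{(\ell)}\ms{(\h_u^{(\ell-1)}(\star),\,g(t-s))\mid(u,s)\in\NH(v,t)}\Big),
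\end{equation}
where $\ms{\cdots}$ denotes a multiset. In a \emph{global} model $\star=s$, and
in a \emph{local} model $\star=t$. Our examples use the global and local
\emph{sum models}, given by
$\h_v^{(\ell)}(t)=\sum_{(u,s)\in\NH(v,t)}\h_u^{(\ell-1)}(\star)$.

A model \emph{distinguishes} $(v,t)$ in $\TG$ from $(v',t')$ in $\TG'$ at layer
$\ell$ if $\h_v^{(\ell)}(t)\ne\h_{v'}^{(\ell)}(t')$. It distinguishes them if
it does so at some layer. The two graphs may coincide.

\section{Related Work}

The closest work is that of \citet{wr}. The statements of
Theorems~\ref{thm:glob}--\ref{thm:wl} and Corollary~\ref{cor:wl} are theirs, as
are the graphs in the proof of Theorem~\ref{thm:loc}. Read contrapositively,
their Lemma~14 says that on colour-persistent graphs the local 1-WL colour of a
node determines its earlier local colours. Our construction rests on a similar
intuition, but it stores the past explicitly and does not use that lemma.

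Simulation is an established way of comparing temporal architectures.
\citet{gao} emulate time-and-graph models by time-then-graph models, which run
on an aggregated graph whose features concatenate all snapshots. Their
emulation concerns different model classes and takes $nL$ layers for $n$
snapshots and $L$ layers per snapshot. \citet{souza} analyse local message
passing through temporal computation trees. They also single out the subtree
along whose branches time decreases, which is close to what a global model
sees.

Later work studies the logical expressiveness of global models \citep{salzer},
isomorphisms that preserve time-respecting paths \citep{heeg}, and sparse
global and local models \citep{kummer}. We know of no earlier proof of
Theorem~\ref{thm:main} other than the original one.

\section{Local Simulation of Global Message Passing}

Fix a global model $\A$, with functions $g,\agg^{(\ell)},\com^{(\ell)}$ and
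embeddings $\h$. On a colour-persistent graph, Equations~\eqref{eq:nh}
and~\eqref{eq:mp} define $\h_v^{(\ell)}(t)$ for \emph{every} real $t$, starting
from $\h_v^{(0)}(t)=\x_v$. We use them in this way, which leaves the values at
the time points of the graph unchanged.

Our local model will hold at $(v,t)$ the vectors $\h_v^{(\ell)}(t-d)$ for all
$d$ in a finite set $\Delta$. Its embeddings and aggregated vectors are
therefore concatenations of blocks indexed by $\Delta$, and we write $\z[d]$
for block $d$ of $\z$. An embedding $\z$ at layer $0$ is just a colour, and for
it we let $\z[d]=\z$ for all $d$.

\begin{definition}\label{def:sim}
Let $\Delta\subseteq[0,\infty)$ be finite. The local model $\A_\Delta$ has as
many layers as $\A$ and encodes each duration $r$ by $r$ itself. Its functions
are given, for each block $d\in\Delta$, by
\begin{align}
\agg_\Delta^{(\ell)}(M)[d]
 &=\agg^{(\ell)}\ms{(\z[r],\,g(r-d))\mid(\z,r)\in M,\ r\in\Delta,\ r\ge d},
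 \label{eq:agg}\\
\com_\Delta^{(\ell)}(\y,\z)[d]
 &=\com^{(\ell)}(\y[d],\z[d]).\label{eq:com}
\end{align}
We write $\HH_v^{(\ell)}(t)$ for its embeddings.
\end{definition}

For example, take time points $1,2,3$ and $\Delta=\{0,1,2\}$. At time $3$, an
edge from time $2$ has age $r=1$. The receiver reads block $1$ of the sender,
which describes time $2$. It uses this vector in its own blocks $0$ and $1$,
but not in block $2$, which describes a time before the edge appeared.

\begin{thm}\label{thm:sim}
Let $\TG$ be colour-persistent, with $\lags(\TG)\subseteq\Delta$. For every
layer $\ell$, timestamped node $(v,t)$, and $d\in\Delta$,
\[
\HH_v^{(\ell)}(t)[d]=\h_v^{(\ell)}(t-d).
\]
In particular, block $0$ of $\HH_v^{(\ell)}(t)$ is $\h_v^{(\ell)}(t)$.
\end{thm}

\begin{proof}
We use induction on $\ell$. For $\ell=0$ both sides equal $\x_v$.

Let $\ell\ge1$. In $\A_\Delta$, each $(u,s)\in\NH(v,t)$ contributes the message
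$(\z,r)=(\HH_u^{(\ell-1)}(t),\,t-s)$. Here $r\in\Delta$, so the induction
hypothesis gives $\z[r]=\h_u^{(\ell-1)}(s)$. The condition $r\ge d$ says that
$s\le t-d$, so it selects exactly the subset $\NH(v,t-d)$ of $\NH(v,t)$. The
multiset on the right of~\eqref{eq:agg} is thus
\[
\ms{(\h_u^{(\ell-1)}(s),\,g((t-d)-s))\mid(u,s)\in\NH(v,t-d)},
\]
which is the multiset that $\A$ aggregates at $(v,t-d)$. The induction
hypothesis also gives $\HH_v^{(\ell-1)}(t)[d]=\h_v^{(\ell-1)}(t-d)$.
Hence~\eqref{eq:com} applies $\com^{(\ell)}$ to the same two arguments as $\A$
does at $(v,t-d)$, and returns $\h_v^{(\ell)}(t-d)$.
\end{proof}

\section{Relative Expressiveness of Global and Local Models}

We now compare the two mechanisms. Two small examples show that on arbitrary
temporal graphs neither subsumes the other. The first has a colour that
changes, which only a global model can notice.

\begin{thm}\label{thm:glob}
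Some pair of timestamped nodes is distinguished by a global model and by no
local model.
\end{thm}

\begin{proof}
Take nodes $a,b$, time points $1,2$, and a single edge $\{a,b\}$ at time $1$.
Let $\x_a(1)=0$, and let all other colours be $1$. The global sum model gives
$\h_a^{(1)}(2)=1$ and $\h_b^{(1)}(2)=0$. In a local model, $(a,2)$ and $(b,2)$
start with equal embeddings, and in each layer each receives just the other's
embedding, paired with $g(1)$. Their embeddings therefore stay equal.
\end{proof}

In the second example, taken from \citet{wr}, a former neighbour gains a new
edge, which only a local model can notice.

\begin{thm}\label{thm:loc}
Some pair of timestamped nodes in colour-persistent graphs is distinguished by
a local model and by no global model.
\end{thm}

\begin{proof}
Let $\TG$ and $\TG'$ have nodes $a,b,c$, time points $1,2$, and all colours
$1$. Both have the edge $\{a,b\}$ at time $1$. The only other edge is $\{b,c\}$
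at time $2$, which is present in $\TG$ alone. In the local sum model,
$\h_a^{(2)}(2)=\h_b^{(1)}(2)=|\NH(b,2)|$, which is $2$ in $\TG$ and $1$ in
$\TG'$.

In both graphs, $\NH(a,2)=\NH(a,1)=\{(b,1)\}$ and $\NH(b,1)=\{(a,1)\}$. So the
global recursion for $(a,2)$, $(a,1)$, and $(b,1)$ involves no other
timestamped node and is identical in the two graphs. Hence no global model
distinguishes $(a,2)$ in $\TG$ from $(a,2)$ in $\TG'$.
\end{proof}

The main theorem follows from this example and the simulation.

\begin{thm}\label{thm:main}
Over colour-persistent temporal graphs, local \MPTGNN{}s have strictly greater
expressive power than global \MPTGNN{}s. More precisely:
\begin{itemize}
\item if a global model distinguishes two timestamped nodes at layer $\ell$,
then some local model distinguishes them at layer $\ell$;
\item some pair of timestamped nodes is distinguished by a local model and by
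no global model.
\end{itemize}
\end{thm}

\begin{proof}
Suppose that a global model $\A$ distinguishes $(v,t)$ in $\TG$ from $(v',t')$
in $\TG'$ at layer $\ell$. Put $\Delta=\lags(\TG)\cup\lags(\TG')$. By
Theorem~\ref{thm:sim}, the embeddings $\HH_v^{(\ell)}(t)$ and
$\HH_{v'}^{(\ell)}(t')$ of the local model $\A_\Delta$ differ in block $0$. The
second item is Theorem~\ref{thm:loc}.
\end{proof}

This completes the proof. We end with two observations about the construction.

\paragraph{Colour-persistence.}
Only the base case of Theorem~\ref{thm:sim} needs the colours to be constant.
For an arbitrary temporal graph, set $\x_v(t)=\mathbf{0}$ for $t\notin\T(\TG)$,
and give $\A_\Delta$ the block vector $(\x_v(t-d))_{d\in\Delta}$ as its input
at $(v,t)$. The base case then holds by definition, and the inductive step is
unchanged. Thus the advantage of global models in Theorem~\ref{thm:glob}
disappears once each node is told its own past colours.

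\paragraph{Width.}
One model $\A_\Delta$ serves all colour-persistent graphs with lags in
$\Delta$, whatever their nodes, edges, and colours. It is $|\Delta|$ times as
wide as $\A$. For a graph with $n$ time points we can take
$|\Delta|\le1+\binom n2$, and $|\Delta|=n$ if they are equally spaced.

In general, the factor $n$ cannot be lowered for a continuous simulation of the
same depth. To see this, take time points $1,\dots,n$ and join a node $b$ to
two leaves $a_i,a_i'$ at time $i$ only, for each $i$. Give $a_i$ the colour
$y_i\in\R$, and all other nodes the colour $0$. The global sum model has width
$1$ and yields $\h_{a_i'}^{(2)}(n)=y_1+\dots+y_i$. These $n$ values determine
$y=(y_1,\dots,y_n)$. In a local model, the second-layer embeddings of the nodes
$(a_i',n)$ depend on $y$ only through the first-layer embedding of $(b,n)$. If
the global values can be read off from them, that embedding is an injective
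function of $y$. If it is also continuous in $y$, its dimension is at least
$n$, since by Brouwer's invariance of domain there is no continuous injection
$\R^n\to\R^k$ with $k<n$.

\section{Conclusions}

On colour-persistent graphs, a local model can run a global model for all
relevant past times in parallel. This observation and a three-node example
prove the theorem of Wałęga and Rawson directly from the definitions. The proof
also shows that passing from global to local message passing costs width but no
depth.

\section{Appendix: Weisfeiler-Leman Form of the Results}

\citet{wr} associate two knowledge graphs with $\TG$. Both have the timestamped
nodes as vertices, coloured by $\x$. For each $(u,s)\in\NH(v,t)$ there is an
edge into $(v,t)$ labelled $t-s$. It starts at $(u,s)$ in $\K_\glob(\TG)$ and
at $(u,t)$ in $\K_\loc(\TG)$. Distinct elements of $\NH(v,t)$ give distinct
labelled edges. Relational 1-WL on these graphs therefore computes
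$\rwl^{(0)}(v,t)=\x_v(t)$ and
\[
\rwl^{(\ell)}(v,t)=\tau\Big(\rwl^{(\ell-1)}(v,t),\
\ms{(\rwl^{(\ell-1)}(u,\star),\,t-s)\mid(u,s)\in\NH(v,t)}\Big),
\]
where $\tau$ is injective. We write $\rwl_\glob$ when $\star=s$ and $\rwl_\loc$
when $\star=t$.

The next statement collects their Theorems~2, 3, 5, and~6. We prove it by the
standard argument for static graphs \citep{morris,xu}.

\begin{thm}\label{thm:wl}
Fix a temporal graph $\TG$, a type (global or local), and the colouring $\rwl$
of that type.
\begin{itemize}
\item[(i)] Timestamped nodes with equal $\rwl^{(\ell)}$ have equal embeddings
at layer $\ell$ in every model of that type.
\item[(ii)] For every $L$, some model of that type with $L$ layers also
satisfies the converse for all $\ell\le L$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Given a model, define functions $F_\ell$ on the colours of round $\ell$ by
letting $F_0$ be the identity and
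\[
F_\ell(\tau(p,M))=\com^{(\ell)}\big(F_{\ell-1}(p),\
\agg^{(\ell)}\ms{(F_{\ell-1}(q),g(r))\mid(q,r)\in M}\big).
\]
They are well defined because $\tau$ is injective. By~\eqref{eq:mp} and
induction, $\h_v^{(\ell)}(t)=F_\ell(\rwl^{(\ell)}(v,t))$.

(ii) Let $g(r)=r$. For $\ell=1,\dots,L$ in turn, let $\agg^{(\ell)}$ and then
$\com^{(\ell)}$ assign distinct numbers to the finitely many arguments they
receive on $\TG$. The converse holds at layer $0$. If two timestamped nodes
have equal embeddings at layer $\ell\ge1$, then they have equal embeddings at
layer $\ell-1$ and receive equal multisets of messages. By induction, an
embedding at layer $\ell-1$ determines $\rwl^{(\ell-1)}$. So $\tau$ receives
the same arguments at both nodes.
\end{proof}

The comparison of colourings, which is the core of the original proof of
Theorem~\ref{thm:main}, now follows from the simulation.

\begin{corollary}\label{cor:wl}
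In a colour-persistent temporal graph, for every $\ell$, timestamped nodes with
equal $\rwl_\loc^{(\ell)}$ have equal $\rwl_\glob^{(\ell)}$.
\end{corollary}

\begin{proof}
Let $\A$ be the global model from Theorem~\ref{thm:wl}(ii) with $L=\ell$, and
let $\Delta=\lags(\TG)$. By Theorem~\ref{thm:wl}(i), nodes with equal
$\rwl_\loc^{(\ell)}$ have equal embeddings at layer $\ell$ of $\A_\Delta$. By
Theorem~\ref{thm:sim} the same holds in $\A$, so they have equal
$\rwl_\glob^{(\ell)}$.
\end{proof}

In particular, the local models in Theorem~\ref{thm:main} can be taken from any
family that attains $\rwl_\loc$, such as the one used by \citet{wr}.

\end{document}
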